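# Minimax Sample Complexity for Simulator Validation under Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In simulator validation, an agent holds a model of an episodic Markov decision process (MDP). It interacts with the real environment to decide whether the model is correct, or is wrong by $\epsilon$ in total variation under some policy. We study this problem when the simulator has $S$ states, $A$ actions, horizon $H$ and rank $d$, and the real environment is an arbitrary MDP. Learning such an environment takes $\Omega(HS^2A/\epsilon^2)$ episodes. We show that the minimax cost of validation is
$$\tilde\Theta\Big(\frac{H\sqrt S}{\epsilon^2}\min\{A\sqrt{dS},\ S+dA\}\Big).$$
The lower bound holds for adaptive testers. It is attained by a new algorithm, PROVE, which is non-adaptive and runs in polynomial time. The rate has three regimes, and in the middle one it depends on neither the rank nor the number of actions. For tabular simulators it equals $\tilde\Theta(HS^{3/2}A/\epsilon^2)$. Finally, we show that two unknown environments can be compared without learning either one, at a cost that is optimal in $S$, $A$ and $\epsilon$ up to logarithms, and also in $H$ when $\epsilon$ is small.

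## 1 Introduction

Policies in reinforcement learning (RL) are often trained in a simulator and then run in a real environment. This is justified when the simulator predicts the outcome of every policy that training might produce. Simulator validation asks how many real episodes are needed to check this.

One solution is to learn the environment by reward-free exploration (Jin et al., 2020; Kaufmann et al., 2021; Ménard et al., 2021) and compare the two models. With returns normalized to $[0,1]$, this requires $\Omega(HS^2A/\epsilon^2)$ episodes (Ridel & Cohen, 2026). Algorithms for low-rank MDPs (Agarwal et al., 2020; Uehara et al., 2022; Cheng et al., 2023) avoid explicit dependence on $S$. However, they assume that the real environment lies in a given low-rank class, which is part of what a validation should check.

Distribution testing suggests that checking should be cheaper than learning. Identity to a known distribution on $S$ points can be tested with $\Theta(\sqrt S/\epsilon^2)$ samples (Paninski, 2008; Valiant & Valiant, 2017). Sublinear testers also exist for passively observed Markov chains (Wolfer & Kontorovich, 2020) and for causal models whose variables can be set directly (Acharya et al., 2018). In an MDP, states are reached only by acting, and an error may be visible under just one of exponentially many policies. To our knowledge, the following questions have remained open.

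- What is the minimax number of episodes needed to validate a simulator for all policies?
- Does a low-rank simulator make validation cheaper when no such structure is assumed of the real environment?
- If the simulator is also a black box, can an agent explore well enough to compare the two environments with too few episodes to learn them?

### 1.1 Main Contributions

- **Lower bound.** Every tester needs $\Omega(R)$ episodes in the worst case, where
$$R:=\frac{H\sqrt S}{\epsilon^2}\min\{A\sqrt{dS},\ S+dA\}.\tag{1}$$
The main step shows that choosing actions adaptively barely helps in locating many small errors.

- **Algorithm.** PROVE plans all its experiments inside the simulator. Depending on the parameters, it either pools weak evidence across states or scans for one state with strong evidence.

- **Sample complexity.** PROVE uses $\tilde O(R)$ episodes. This matches the lower bound in all five parameters and saves a factor of at least $\tilde\Omega(\sqrt S)$ over learning the environment.

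- **Two unknown environments.** We give a closeness tester whose cost scales as $A(S^{3/2}/\epsilon^2+S^{5/3}/\epsilon^{4/3})$ in $S$, $A$ and $\epsilon$, and prove that this is optimal. For small $\epsilon$ the rate is $\tilde\Theta(HS^{3/2}A/\epsilon^2)$, the same as for a known tabular simulator.

## 2 Preliminaries and Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $\mathrm{TV}$ denotes total variation distance. The letters $c,C$ denote positive absolute constants. A tilde hides factors polylogarithmic in $HSA/(\epsilon\delta)$.

### 2.1 Episodic MDPs

All MDPs share a state space $\mathcal S$ of size $S\ge2$, an action space of size $A\ge2$, a horizon $H$ and an initial state $s_1$. An MDP $P$ assigns a next-state distribution $P_z=P_h(\cdot\mid s,a)$ to each triple $z=(h,s,a)$. An episode reveals $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, and we write $z_h=(h,s_h,a_h)$.

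Policies may be randomized and history dependent, so a mixture of policies is a policy. Let $\mathbb P^\pi_P$ be the law of an episode, $\mathbb E^\pi_P$ its expectation, and $p_h^\pi$ the law of $s_h$ under $\mathbb P_P^\pi$. We compare $P$ with a second MDP $P^\star$ through
$$\Delta(P,P^\star)=\sup_\pi \mathrm{TV}(\mathbb P^\pi_P,\mathbb P^\pi_{P^\star}).$$
This is the largest difference in value over all policies and all returns in $[0,1]$. The local error at $z$ is
$$D(z)=\sum_{s'}\big(\sqrt{P_z(s')}-\sqrt{P^\star_z(s')}\big)^2\in[0,2].$$

### 2.2 Low-rank MDPs

**Definition 1 (Rank).** An MDP $P$ has rank at most $d$ if, for every $h$, the $SA\times S$ matrix $P_h(s'\mid s,a)$ has rank at most $d$.

The case $d=S$ covers all tabular MDPs. We never restrict the rank of $P^\star$.

### 2.3 Validation and Testing Objectives

Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/10]$.

**Definition 2 (Identity tester).** The tester knows $P$ and runs episodes in $P^\star$. With probability at least $1-\delta$, it must accept if $P^\star=P$ and reject if $\Delta(P,P^\star)\ge\epsilon$.

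**Definition 3 (Closeness tester).** The requirement is the same, but the tester knows neither MDP and runs episodes in both.

The sample complexity of a tester is the maximum number of episodes it runs. A tester is *non-adaptive* if it chooses all its policies before seeing any episode.

## 3 Lower Bound on Sample Complexity

The following bound holds for all identity testers, adaptive or not. Its proof is in Appendix B.

**Theorem 1 (Lower bound).** *Let $8\le d\le S$, $H\ge2\log_2d$ and $\epsilon\le1/80$. There is a simulator of rank at most $d$ for which every identity tester needs $\Omega(R)$ episodes.*

The rate has three regimes.

| Number of actions | Order of $R$ |
|---|---|
| $A\le\sqrt{S/d}$ | $HAS\sqrt d/\epsilon^2$ |
| $\sqrt{S/d}\le A\le S/d$ | $HS^{3/2}/\epsilon^2$ |
| $A\ge S/d$ | $HdA\sqrt S/\epsilon^2$ |

To see where they come from, consider a block of $k=S/d$ equally likely states, each with its own faulty action. Fixing one random action per state exposes a $1/A$ fraction of the faults. Pooling all states then detects an error after about $A\sqrt{kS}/\epsilon^2$ episodes. Testing each state separately costs $k\sqrt S/\epsilon^2$ episodes and needs only one exposed fault, but it must be repeated $A/k$ times when $A>k$. The hard simulator has order $Hd$ such blocks, and an episode can enter only one of them.

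In our instances, the discrepancy is witnessed by a deterministic Markov policy and a $\{0,1\}$ reward on the transition at a single step. The bound therefore also applies to testers that only have to detect value errors of this form.

## 4 The PROVE Algorithm

**Summary of design novelty.** The error of any policy is controlled by a sum of local errors weighted by visitation probabilities *in the simulator*, so experiments can be planned before any data arrive. A standard policy cover dominates these probabilities by an average of visitation probabilities. PROVE dominates them by a root mean square, and uses the same design to weight its test statistic. This gives the factor $\sqrt d$ in (1). A second, randomized experiment gives the term $S+dA$.

**Design of roll-in policies.** Fix $h$. Let $w_h(s)=\max_\pi p_h^\pi(s)$ and $\mathcal S_h=\{s:w_h(s)>0\}$. For $i\in\mathcal S_h$, let the policy $\pi_{h,i}$ attain $w_h(i)$, and put $u_{h,i}=p_h^{\pi_{h,i}}$. Lemma 1 computes a distribution $\rho_h$ on $\mathcal S_h$ such that
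$$w_h(s)\le\sqrt{7d}\,\sigma_h(s),\qquad \sigma_h(s):=\Big(\sum_i\rho_h(i)u_{h,i}(s)^2\Big)^{1/2}.\tag{2}$$
It also computes a mixture policy whose law $\mu_h$ at step $h$ satisfies, for every $\pi$,
$$\max_{s\in\mathcal S_h}\frac{p_h^\pi(s)}{\mu_h(s)}\le14d,\qquad\sum_{s\in\mathcal S_h}\frac{p_h^\pi(s)}{\mu_h(s)}\le14S.\tag{3}$$

**Probes.** A *probe* consists of a step $h$, a roll-in policy, a map $\alpha$ from states to actions, and a set $\mathcal B$ of at most $S$ nonnegative vectors in $\mathbb R^{\mathcal S}$ with Euclidean norm one. To run it, follow the roll-in policy to step $h$, play $\alpha(s_h)$, and record $(s_h,s_{h+1})$. If $u$ is the roll-in law of $s_h$ in the simulator, the *signal* of the probe is
$$g=\frac1{2\sqrt S}\max_{b\in\mathcal B}\sum_sb(s)u(s)D(h,s,\alpha(s))\in[0,1].\tag{4}$$
Lemma 2 detects a signal of size $g$ with $\tilde O(1/g)$ episodes.

**Pooling probes.** Draw a step $h$ and an action $a$ uniformly, and set $\alpha\equiv a$. Let $c_i=\|u_{h,i}/\sigma_h\|_2$, where the ratio is taken coordinatewise on $\mathcal S_h$ and is zero elsewhere. Draw $i$ with probability proportional to $\rho_h(i)c_i$. Roll in with $\pi_{h,i}$ and use the single vector $b=u_{h,i}/(c_i\sigma_h)$.

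**Scanning probes.** Draw $h$ uniformly, and draw $\alpha(s)$ uniformly and independently for each $s$. Roll in with the mixture that gives $\mu_h$, and let $\mathcal B$ be the standard basis.

**Allocation of episodes.** The signal may be large on a few probes or small on many. We cover all cases with the work-investment strategy of Levin (1987).

> **Algorithm 1: PROVE (PRObe-based VErification)**
>
> 1. **Input:** simulator $P$ of rank at most $d$, accuracy $\epsilon$, confidence $\delta$.
> 2. **Phase I: Design.** Compute $\rho_h$ and $\mu_h$ for every $h$.
> 3. Set $\bar g=1/(4000R)$ and $J=\lceil\log_2(2/\bar g)\rceil$. Set $n_j=\lceil 2J2^{-j}\log(2/\delta)/\bar g\rceil$ for $j\in[J]$, and $n=\sum_jn_j$.
> 4. For each level $j$, draw $n_j$ independent probes. Use pooling probes if $A\sqrt{dS}\le S+dA$, and scanning probes otherwise.
> 5. **Phase II: Testing.** Apply Lemma 2 to each probe of level $j$, with threshold $2^{-j}$ and error probability $\delta/(2n)$.
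> 6. **Output:** reject if any probe is rejected, and accept otherwise.

## 5 Upper Bound on Sample Complexity

The next theorem is proved in Appendix A.

**Theorem 2 (Simulator validation).** *For every simulator of rank at most $d\le S$, PROVE is a non-adaptive identity tester. It uses $O(R\log^4(R/\delta))$ episodes and $\mathrm{poly}(S,A,H,1/\epsilon,\log(1/\delta))$ arithmetic operations.*

Theorems 1 and 2 determine the minimax rate up to logarithmic factors. They also show that adaptivity can save at most such factors in the worst case.

When $d=S$, the rate $\tilde O(HS^{3/2}A/\epsilon^2)$ can also be obtained by reaching each triple and testing it separately. The two kinds of probes improve on this when $d\ll S$. For example, with constant $d$ and $A=S$, PROVE uses $\tilde O(HS^{3/2}/\epsilon^2)$ episodes, whereas testing every triple uses $\tilde O(HS^{5/2}/\epsilon^2)$.

## 6 Comparing Two Unknown Environments

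If both MDPs are unknown, the roll-in policies must be found by exploration. We cannot afford to estimate the transition kernels for this purpose, so we explore without a model.

### 6.1 The EnvCompare Algorithm

The algorithm has a budget parameter $n$. Let $L=C_0\log(HSAn/\delta)$ for a large absolute constant $C_0$, and let $\ell=\log(10HSA/\delta)$.

**Exploration.** Keep a table $Q(z)$, initially $1$, with $V_h(s)=\max_aQ(h,s,a)$ and $V_{H+1}=0$. For $t\in[n]$, run the greedy policy $\pi_t$ in $P$. Superscript $t$ denotes the table at the start of episode $t$, or a state in that episode.

As in Zhang, Zhou & Ji (2020), divide the visits to each triple into stages of lengths $e_1=H$ and $e_{i+1}=\lfloor(1+1/H)e_i\rfloor$. After an episode that completes stage $i$ of $z=(h,s,a)$, set
$$Q(z)\leftarrow\min\Big\{Q(z),\ \frac{1+1/H}{e_i}\sum_{t\in\text{stage }i}V^t_{h+1}(s^t_{h+1})+\frac{3HL}{e_i}\Big\}.\tag{5}$$
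Let $N(z)$ be the final number of visits to $z$, and define the exploration reward
$$\hat b(z)=\frac{H^2L}{H^2+N(z)}.$$
Call $z$ *frequent* if $\hat b(z)<1$.

**Comparison.** Run the list $\pi_1,\dots,\pi_n$ eight more times in each MDP. Reject if some frequent $z$ receives fewer than $N(z)$ new visits in either MDP. Otherwise, for each frequent $z$, apply the two-sample test of Lemma 7 with parameter $\ell$ to the first $N(z)$ new next states from each MDP. Accept if all these tests accept.

### 6.2 Guarantee on Sample Complexity

Both results below are proved in Appendix C.

**Theorem 3 (Closeness, upper bound).** *For a large enough absolute constant $C$, EnvCompare is a closeness tester that uses $17n$ episodes, where*
$$n=\Big\lceil CHSA\Big(\frac{\sqrt S}{\epsilon^2}+\min\Big\{\frac{S^{3/4}}\epsilon,\frac{H^{1/3}S^{2/3}}{\epsilon^{4/3}}\Big\}+\frac{H^2}\epsilon\Big)\log^2\frac{HSA}{\epsilon\delta}\Big\rceil.$$

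**Theorem 4 (Closeness, lower bound).** *If $S\ge8$, $H\ge2\log_2S$ and $\epsilon\le c$, every closeness tester needs*
$$\Omega\Big(HSA\max\Big\{\frac{\sqrt S}{\epsilon^2},\frac{S^{2/3}}{\epsilon^{4/3}}\Big\}\Big)$$
*episodes.*

Up to logarithms, these bounds always match in $S$, $A$ and $\epsilon$. They also match in $H$ when $\epsilon\le\min\{S^{-1/4},\sqrt S/H^2\}$. For larger $\epsilon$ a gap in $H$ remains, which is at most $H^{1/3}$ when $S\ge H^3$.

Adaptivity is essential here. Let $P$ be a combination lock with a uniformly random secret sequence of $H$ actions, and let $P^\star$ either equal $P$ or differ only in the outcome of opening the lock. A policy fixed in advance opens the lock with probability $A^{-H}$. A non-adaptive closeness tester therefore needs $\Omega(A^H)$ episodes.

## 7 Related Work

**Distribution testing.** Lemma 6 is a weighted version of the chi-squared-type tests of Valiant & Valiant (2017), Acharya et al. (2015) and Daskalakis, Kamath & Wright (2018). Lemma 7 uses the statistic and moment calculation of Chan et al. (2014). Our hard instances use the perturbations of Paninski (2008). Levi et al. (2013) test collections of distributions whose index is either sampled or chosen. In our problem one part of the index, the state, is sampled, and the other part, the action, is chosen afterwards. This combination produces the three regimes.

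**Testing sequential and graphical models.** Daskalakis, Dikkala & Gravin (2018) and Wolfer & Kontorovich (2020) test uncontrolled Markov chains. Canonne et al. (2017) and Daskalakis & Pan (2017) test Bayesian networks from passive samples. Acharya et al. (2018) are closest in their objective, since they compare causal models under all interventions, but their tester may set variables directly. Ariu et al. (2025) use a generative model to test whether the value of one policy exceeds a threshold.

**Reward-free RL and low-rank MDPs.** The waiting state and tree in our hard instances come from Domingues et al. (2021). We use the variant of Cheng et al. (2023), in which the tree is binary for any number of actions. Truncated values of exploration rewards serve as error certificates in Kaufmann et al. (2021), Ménard et al. (2021) and Cheng et al. (2023). Lemma 4 obtains such a certificate through Q-learning without external rewards, an approach introduced by Zhang, Ma & Singla (2020). Designs over visitation probabilities appear in Li et al. (2024) and Amortila et al. (2024).

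## 8 Conclusions

We determined, up to logarithmic factors, the minimax number of episodes needed to validate a low-rank or tabular simulator against an arbitrary MDP. We also showed that two unknown environments can be compared more cheaply than either can be learned. Our testers are only required to accept an exact match, and the cost of tolerating a small error remains open. So does the exact dependence on $H$ for closeness testing at large $\epsilon$.

## References

- Acharya, Bhattacharyya, Daskalakis, Kandasamy. Learning and testing causal models with interventions. NeurIPS, 2018.
- Acharya, Daskalakis, Kamath. Optimal testing for properties of distributions. NeurIPS, 2015.
- Agarwal, Kakade, Krishnamurthy, Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.
- Amortila, Foster, Krishnamurthy. Scalable online exploration via coverability. ICML, 2024.
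- Ariu, Wang, Proutiere, Abe. Policy testing in Markov decision processes. arXiv:2505.15342, 2025.
- Canonne, Diakonikolas, Kane, Stewart. Testing Bayesian networks. COLT, 2017.
- Chan, Diakonikolas, Valiant, Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA, 2014.
- Cheng, Huang, Yang, Liang. Improved sample complexity for reward-free reinforcement learning under low-rank MDPs. ICLR, 2023.
- Daskalakis, Dikkala, Gravin. Testing symmetric Markov chains from a single trajectory. COLT, 2018.
- Daskalakis, Kamath, Wright. Which distribution distances are sublinearly testable? SODA, 2018.
- Daskalakis, Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. COLT, 2017.
- Domingues, Ménard, Kaufmann, Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
- Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. APPROX-RANDOM, 2009.
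- Jin, Krishnamurthy, Simchowitz, Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
- Kaufmann, Ménard, Domingues, Jonsson, Leurent, Valko. Adaptive reward-free exploration. ALT, 2021.
- Kiefer, Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.
- Levi, Ron, Rubinfeld. Testing properties of collections of distributions. Theory of Computing, 2013.
- Levin. One-way functions and pseudorandom generators. Combinatorica, 1987.
- Li, Yan, Chen, Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. COLT, 2024.
- Ménard, Domingues, Jonsson, Kaufmann, Leurent, Valko. Fast active learning for pure exploration in reinforcement learning. ICML, 2021.
- Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Transactions on Information Theory, 2008.
- Ridel, Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
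- Uehara, Zhang, Sun. Representation learning for online and offline RL in low-rank MDPs. ICLR, 2022.
- Valiant, Valiant. An automatic inequality prover and instance optimal identity testing. SIAM Journal on Computing, 2017.
- Wolfer, Kontorovich. Minimax testing of identity to a reference ergodic Markov chain. AISTATS, 2020.
- Zhang, Ma, Singla. Task-agnostic exploration in reinforcement learning. NeurIPS, 2020.
- Zhang, Zhou, Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.

## A Proof of Theorem 2

**Proof outline.** Let $f_h(s)=\max_aD(h,s,a)$.

**Step 1** converts a discrepancy between trajectories into a large value in the simulator.

**Proposition 1.** *If $\Delta(P,P^\star)\ge\epsilon$, then some policy $\pi$ satisfies $\sum_{h,s}p_h^\pi(s)f_h(s)\ge\epsilon^2/25$.*

**Step 2** shows that a random probe captures enough of this value.

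**Proposition 2.** *If $\Delta(P,P^\star)\ge\epsilon$, then a probe drawn by Algorithm 1 satisfies $\mathbb E[g]\ge\bar g$.*

**Step 3** shows that some level of Algorithm 1 finds a probe whose signal it can detect.

### A.1 Supporting Lemmas

**Lemma 1.** *Designs satisfying (2) and (3) can be computed in polynomial time.*

*Proof.* We use the classical determinant argument for optimal design (Kiefer & Wolfowitz, 1960). Consider a family of positive semidefinite operators on an $r$-dimensional space. Suppose that a mixture $\Lambda_0\succ0$ of the family satisfies $X\preceq S\Lambda_0$ for every member $X$.

Start from $\Lambda=\Lambda_0$. While some member has $\mathrm{tr}(\Lambda^{-1}X)>7r$, replace $\Lambda$ by $(r\Lambda+X)/(r+1)$. Each update multiplies the determinant by at least
$$\Big(\frac r{r+1}\Big)^r\Big(1+\frac{\mathrm{tr}(\Lambda^{-1}X)}r\Big)\ge\frac8e>e.$$
Since $\Lambda\preceq S\Lambda_0$ throughout, there are at most $r\log S$ updates.

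Fix $h$ and drop it from the notation. The vectors $u_i$ span a space of dimension at most $d$: they lie in the row space of $P_{h-1}$ when $h\ge2$, and there is only one of them when $h=1$. Apply the procedure to the operators $u_iu_i^\top$ on this span, starting from their uniform mixture. It returns $\Lambda=\sum_i\rho(i)u_iu_i^\top$ with $u_i^\top\Lambda^{-1}u_i\le7d$ for all $i$. Cauchy–Schwarz gives
$$w(s)^2=u_s(s)^2\le7d\sum_i\rho(i)u_i(s)^2,$$
which is (2). Since $u_i\le w$, it also gives $w\le7d\sum_i\rho(i)u_i$.

Next apply the procedure to the matrices $\mathrm{diag}(p_h^\pi)$ on $\mathcal S_h$. Start from the uniform mixture of the $u_i$, which is at least $w/S$ coordinatewise. If the current mixture is $\nu$, maximizing the trace is a planning problem with reward $1/\nu(s)$ at step $h$. The final $\nu$ satisfies $\sum_{s\in\mathcal S_h}p_h^\pi(s)/\nu(s)\le7S$ for all $\pi$. Thus $\mu=\frac12(\nu+\sum_i\rho(i)u_i)$ satisfies (3). ∎

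**Lemma 2.** *Given a probe, a threshold $g_0\in(0,1]$ and $\delta'\le1/2$, there is a test that runs the probe $O(\log(S/\delta')/g_0)$ times. With probability at least $1-\delta'$, it accepts if $P^\star=P$ and rejects if $g\ge g_0$.*

*Proof.* Let $u$ and $u^\star$ be the roll-in laws in $P$ and $P^\star$. Writing $z=(h,s,\alpha(s))$, the recorded pair has law $p(s,s')=u(s)P_z(s')$ in the simulator and $q(s,s')=u^\star(s)P^\star_z(s')$ in the real environment. With $\beta=1-D(z)/2\in[0,1]$,
$$\sum_{s'}\big(\sqrt{p(s,s')}-\sqrt{q(s,s')}\big)^2=u(s)+u^\star(s)-2\beta\sqrt{u(s)u^\star(s)}\ge u(s)(1-\beta^2)\ge\frac{u(s)D(z)}2.$$
This holds whatever $u^\star$ is.

For each $b\in\mathcal B$, the weight $(s,s')\mapsto b(s)/\sqrt S$ has norm one. Apply Lemma 6 to each of these weights, using the same episodes and error probability $\delta'/S$, and reject if any test rejects. The claim follows from (4) and a union bound. ∎

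### A.2 Proof of Proposition 1

Apply Lemma 5 with $\mathcal H_z=\mathcal S$ and $I_h=1$. Then $Y=0$ and $X\le\sum_{h,s}p_h^\pi(s)f_h(s)$. If this sum were less than $\epsilon^2/25$ for every $\pi$, we would have $\Delta\le2\epsilon/5+9\epsilon^2/25<\epsilon$. ∎

### A.3 Proof of Proposition 2

Let $\pi$ be the policy of Proposition 1.

*Pooling probes.* Fix $h$ and let $Z=\sum_i\rho_h(i)c_i$. By Jensen's inequality and the definition of $\sigma_h$,
$$Z^2\le\sum_i\rho_h(i)c_i^2=|\mathcal S_h|\le S.$$
The average of $D(h,s,a)$ over $a$ is at least $f_h(s)/A$. Therefore
$$\mathbb E[g\mid h]\ge\frac1{2\sqrt SAZ}\sum_i\rho_h(i)\sum_{s\in\mathcal S_h}\frac{u_{h,i}(s)^2}{\sigma_h(s)}f_h(s)\ge\frac1{2SA}\sum_s\sigma_h(s)f_h(s).$$
By (2), $\sigma_h\ge p_h^\pi/\sqrt{7d}$. Averaging over $h$ gives
$$\mathbb E[g]\ge\frac{\epsilon^2}{50\sqrt7\,HAS\sqrt d}.\tag{6}$$

*Scanning probes.* Fix $h$, and let $k=\lceil S/d\rceil$ and $y_s=\mu_h(s)f_h(s)$. Let $\mathcal K$ be a set of $k$ states with the largest $y_s$. By (3), the coefficients $p_h^\pi(s)/\mu_h(s)$ are at most $14d$ and sum to at most $14dk$. Hence
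$$\sum_sp_h^\pi(s)f_h(s)\le14d\sum_{s\in\mathcal K}y_s.$$

Independently for each $s$, the action $\alpha(s)$ attains $f_h(s)$ with probability at least $1/A$. By thinning, we can mark the states of $\mathcal K$ independently with probability $\theta=1/(A+k)$ in such a way that every marked state has a maximizing action. The events "$s$ is the only marked state" are disjoint, and each has probability $\theta(1-\theta)^{k-1}\ge\theta/e$. Thus
$$\mathbb E[g\mid h]\ge\frac{\sum_{s\in\mathcal K}y_s}{2e\sqrt S(A+k)}.$$
Averaging over $h$ and using $d(A+k)\le2(S+dA)$ gives
$$\mathbb E[g]\ge\frac{\epsilon^2}{1400e\,H\sqrt S(S+dA)}.\tag{7}$$
Both constants in (6) and (7) are below $4000$, and the algorithm uses the kind of probe that attains the minimum in (1). ∎

### A.4 Completing the Proof

If $P^\star=P$, a union bound over the $n$ probes shows that PROVE rejects with probability at most $\delta/2$.

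Suppose that $\Delta\ge\epsilon$. Every $g\in[0,1]$ satisfies
$$g\le2^{-J}+\sum_{j=1}^J2^{-j}\mathbf 1\{g\ge2^{-j}\}.$$
Since $2^{-J}\le\bar g/2$, Proposition 2 gives a level $j$ with $\mathbb P(g\ge2^{-j})\ge2^j\bar g/(2J)$. With probability at least $1-\delta/2$, one of the $n_j$ probes at this level has signal at least $2^{-j}$. That probe is then rejected with probability at least $1-\delta/2$.

Finally, $2^J\le4/\bar g$, so the number of episodes is
$$\sum_jn_j\cdot O\big(2^j\log(Sn/\delta)\big)=O\big(RJ^2\log(2/\delta)\log(Sn/\delta)\big)=O\big(R\log^4(R/\delta)\big).$$
All probes are drawn before any episode is run, and every step takes polynomial time. ∎

## B Proof of Theorem 1

### B.1 Step 1: Construction of Hard MDP Instances

Let $B$ be the largest power of two with $B\le d/8$. Let $m=\lfloor S/4\rfloor$, and let $k$ be an integer with $1\le k\le S/(8B)$. The simulator $P$ has the following states.

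- The initial state is a waiting state. Action 1 leads to the root of a complete binary tree with $B$ leaves, and every other action stays.
- At an internal node, action 1 leads to the left child and every other action to the right child.
- Leaf $j$ leads to a uniform element of its own block of $k$ states, called *contexts*.
- Every context leads to a uniform element of the common outcome set $[m]\times\{\pm1\}$.
- Outcomes and unused states lead to an absorbing sink.

This uses $2B+1+Bk+2m\le S$ states. There are at most $3B+2\le d$ distinct transition rows, so $P$ has rank at most $d$. Any chosen block can be reached with probability one at any chosen step $h\in\{\log_2B+3,\dots,H\}$. There are at least $H/2$ such steps.

We use two versions of the construction. Each has a collection of *sites*, and each site has $A'$ *eligible actions*.

- **Version I.** Take $k=\lfloor S/(8B)\rfloor$. A site is a pair $(h,j)$, and it is visited by being in block $j$ at step $h$. The first $A'=\min\{A,\lfloor\sqrt k\rfloor\}$ actions are eligible.
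- **Version II.** Take $k=1$. A site is a triple $(h,j,a)$, and it is visited by playing $a$ in block $j$ at step $h$. Only $a$ is eligible, so $A'=1$.

In both versions an episode visits at most one site, and $A'^2\le k\le m$. The contexts seen on successive visits to a site are independent and uniform.

Let $\gamma=4\epsilon\le1/20$. For a given site, draw an alternative $P^\star$ as follows. Independently for each context $x$ of the site, leave $x$ unchanged with probability $1/2$. Otherwise, draw a uniform eligible action $a_x$ and uniform signs $v_x\in\{\pm1\}^m$, and set
$$P_h^\star\big((i,o)\mid x,a_x\big)=\frac{1+\gamma\,o\,v_{x,i}}{2m}.$$
All other transitions are those of $P$.

With probability at least $1/2$, at least half of the contexts are changed. In that case, consider the policy that goes to the site and plays $a_x$ at each changed context. The event that the context is changed and $o=v_{x,i}$ gains probability at least $\gamma/4$. Hence $\Delta(P,P^\star)\ge\epsilon$.

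### B.2 Step 2: Analysis of Hard MDP Instances

Let $M$ be the number of sites, and set
$$n_0=\Big\lfloor\frac{A'\sqrt{km}}{240\gamma^2}\Big\rfloor\ge1.$$
Suppose that a tester uses at most $Mn_0/10$ episodes. Under $P^\star=P$, some site has at most $n_0/10$ expected visits. Fix this site, and modify the tester to stop and reject at the start of its $(n_0+1)$-st visit there.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the modified transcript under $P$ and under the random alternative at this site. The rejection probability is at most $0.1+0.1$ under $\mathbb P_0$ and at least $0.5\times0.9$ under $\mathbb P_1$. Therefore
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge1/4.\tag{8}$$

Consider a context $x$ and an eligible action $a$. Let $n_{x,a}$ be the number of outcomes observed for this pair at the site. Let $G_i$ be the sum of the signs of those outcomes whose first coordinate is $i$. With $\theta=\operatorname{artanh}\gamma$, their likelihood ratio, averaged over $v_x$, is
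$$W_{x,a}=(1-\gamma^2)^{n_{x,a}/2}\prod_{i=1}^m\cosh(\theta G_i).\tag{9}$$
The prior is independent across contexts and the tester's action probabilities cancel. Hence
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_x\bar W_x,\qquad\bar W_x=\frac12+\frac1{2A'}\sum_aW_{x,a}\ge\frac12.$$

Draw in advance the contexts of the $n_0$ possible visits, and let $T_x$ be the number of times $x$ appears. Put $T^*=\sqrt m/(40\gamma^2)$.

**Lemma 3.** *Conditionally on the context sequence, if $T_x\le T^*$, then $\mathbb E_0[-\log\bar W_x]\le48\gamma^4T_x^2/(mA'^2)$.*

*Proof.* Drop the subscript $x$, and index time by the visits $t=1,\dots,T$ to this context. At each visit we condition on the whole transcript up to and including the chosen action. If a visit does not occur, or its action is not eligible, all variables stay unchanged.

If the eligible action $a$ is played, an outcome $(i,o)$ multiplies $W_a$ by $1+\gamma o\tanh(\theta G_i)$. Under $\mathbb P_0$ the outcome is uniform. Thus each $W_a$ is a martingale, and only one of them moves at a time. The conditional variance of that move is
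$$\mathsf v_t=W_a^2\frac{\gamma^2}m\sum_i\tanh^2(\theta G_i)\le\frac{2\gamma^2}mW_a^2\big(\log W_a+\gamma^2T\big).\tag{10}$$
The inequality uses $\tanh^2y\le2\log\cosh y$, equation (9), and $-\log(1-\gamma^2)\le2\gamma^2$.

Let $\tau$ be the first time at which $\bar W\ge2$, or $T$ if there is none. Put $\Phi_t=\sum_a(W_a(t)-1)^2$. Orthogonality of martingale increments gives
$$F:=\mathbb E_0\sum_{t\le\tau}\mathsf v_t=\mathbb E_0\Phi_\tau=4A'^2\,\mathbb E_0(\bar W(\tau)-1)^2.$$

For $t\le\tau$, let $y_t=(W_a(t-1)-1)_+$, where $a$ is the eligible action played. Set $y_t=0$ if there is no such action or if $t>\tau$. Then $\mathbb E_0y_t^2\le\mathbb E_0\Phi_{(t-1)\wedge\tau}\le F$. Before time $\tau$ we have $W_a\le3A'$, so
$$W_a^2\le2+2y_t^2,\qquad \log W_a\le\min\{y_t,\log(3A')\}\le\min\{y_t,2\sqrt m\}.$$
For $t\le\tau$, inequality (10) now gives
$$\mathsf v_t\le\frac{4\gamma^2}m\Big(y_t+2\sqrt m\,y_t^2+\gamma^2T(1+y_t^2)\Big).$$
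Let $\zeta=\gamma^2T/\sqrt m\le1/40$. Summing over $t$ yields
$$F\le4\zeta\sqrt F+8\zeta F+4\zeta^2(1+F)\le\tfrac34F+12\zeta^2,$$
where we used $4\zeta\sqrt F\le F/2+8\zeta^2$. Hence $F\le48\zeta^2$.

For $y\ge1/2$ we have $y-1-\log y\le(y-1)^2$. Since $\mathbb E_0\bar W(\tau)=1$, it follows that $\mathbb E_0[-\log\bar W(\tau)]\le\mathbb E_0(\bar W(\tau)-1)^2$. If $\tau<T$, then $2\le\bar W(\tau)\le4$, and so
$$\log\frac{\bar W(\tau)}{\bar W(T)}\le\log8\le3(\bar W(\tau)-1)^2.$$
Adding the two bounds gives $\mathbb E_0[-\log\bar W(T)]\le F/A'^2$. ∎

We now sum over contexts. Each $T_x$ is binomial with mean $n_0/k\le T^*/6$. The Chernoff bound gives $\mathbb P(T_x>T^*)\le2^{-T^*}\le2^{-10\sqrt m}$. Also, $-\log\bar W_x\le\log2$ always. Therefore
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{48\gamma^4}{mA'^2}\Big(\frac{n_0^2}k+n_0\Big)+k2^{-10\sqrt m}\le\frac{48}{240^2}+\frac{48\gamma^2}{240}+2^{-10}<0.01.$$
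By Pinsker's inequality, this contradicts (8). Every tester thus needs more than $Mn_0/10$ episodes.

In Version I, $M=\Omega(Hd)$ and $k=\Theta(S/d)$, which gives $\Omega(H\sqrt S\min\{A\sqrt{dS},S\}/\epsilon^2)$. In Version II, $M=\Omega(HdA)$, which gives $\Omega(HdA\sqrt S/\epsilon^2)$. The larger of these two bounds is $\Omega(R)$. ∎

## C Proofs of Theorems 3 and 4

### C.1 Supporting Lemma

**Lemma 4 (Exploration certificate).** *With probability at least $1-\delta/10$, the exploration phase ends with*
$$\sup_\pi\mathbb E^\pi_P\Big[\min\Big\{1,\sum_h\hat b(z_h)\Big\}\Big]\le V_1(s_1)\le\kappa:=\frac{CH^3SAL\log n}n.$$

*Proof.* A random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X/H}\le\exp(-\mathbb E[X]/(H+1))$. Apply this conditionally to $X_t=V^t_{h+1}(s^t_{h+1})$ over the visits in stage $i$ of a triple $z$. By Markov's inequality for the resulting supermartingale, except with probability $e^{-L}$, the stage is either never completed or satisfies
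$$\sum_{t\in\text{stage }i}P_zV^t_{h+1}\le(1+1/H)\sum_{t\in\text{stage }i}X_t+2HL.$$
Take a union bound over the at most $HSAn$ pairs $(z,i)$.

The table only decreases, so $V^t\ge V$ for the final table $V$. The second entry of the minimum in (5) is therefore at least $P_zV_{h+1}+HL/e_i$. Summing $e_{j+1}-e_j\le e_j/H$ over $j<i$ gives $e_i\le H+N(z)/H$, and hence $HL/e_i\ge\hat b(z)$. So every triple satisfies
$$Q(z)\ge\min\{1,\hat b(z)+P_zV_{h+1}\}.$$
Backward induction and the concavity of $\min\{1,\cdot\}$ prove the first inequality.

For the second, let $\Sigma_h=\sum_tV_h^t(s_h^t)=\sum_tQ^t(z_h^t)$. The first stage of a triple contributes at most $H$ to this sum. By (5) and $e_{i+1}\le(1+1/H)e_i$, stage $i+1$ contributes at most
$$(1+1/H)^2\sum_{t\in\text{stage }i}X_t+6HL.$$
Each triple has $O(H\log n)$ stages, because $e_{i+1}\ge(1+\frac1{2H})e_i$. Thus
$$\Sigma_h\le(1+1/H)^2\Sigma_{h+1}+O(H^2SAL\log n).$$
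Since $\Sigma_{H+1}=0$, we obtain $nV_1(s_1)\le\Sigma_1=O(H^3SAL\log n)$. ∎

### C.2 Proof of Theorem 3

Generate the comparison phase by giving each triple in each MDP an independent infinite list of next states, read in order. Conditionally on the exploration phase, the first $N(z)$ entries of each list are i.i.d. The test at $z$ is defined on these entries, whether or not they are all read. A frequent triple has $N(z)>H^2(L-1)\ge\max\{H^2,L/2\}$, so Lemma 7 applies when $C_0$ is large.

*Suppose that $P^\star=P$.* Let $\lambda(z)=\sum_t\mathbb P_P^{\pi_t}(z\text{ is visited})$. A Bernoulli variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, so $N(z)\le2\lambda(z)+L/4$ except with probability $e^{-L/4}$. For frequent $z$, this implies $\lambda(z)\ge N(z)/4$.

The number of new visits to $z$ in either MDP is then a sum of independent indicators with mean at least $2N(z)$. By the Chernoff bound, it is below $N(z)$ with probability at most $e^{-N(z)/4}\le e^{-L/8}$. The total rejection probability is at most $HSA(3e^{-L/8}+e^{-\ell})\le\delta$.

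*Suppose that $\Delta\ge\epsilon$.* Condition on an exploration phase for which Lemma 4 holds. We claim that for some frequent $z$, the pair $(P_z,P_z^\star)$ is not $(N(z)/\ell)$-close in the sense of Lemma 7.

Assume otherwise. Fix $\pi$ and put $I_h=\mathbf 1\{\sum_{h'\le h}\hat b(z_{h'})<1\}$. Lemma 4 gives $\mathbb P_P^\pi(I_H=0)\le\kappa$ and $\mathbb E_P^\pi\sum_hI_h\hat b(z_h)\le\kappa$. When $I_h=1$, the triple $z_h$ is frequent and $1/N(z_h)\le2\hat b(z_h)/(H^2L)$. Hence
$$U:=\mathbb E^\pi_P\sum_{h:I_h=1}\frac\ell{N(z_h)}\le\frac{2\ell\kappa}{H^2L}=O\Big(\frac{HSA\,\ell\log n}n\Big).$$

Apply Lemma 5, using the splits given by closeness at frequent triples and arbitrary splits elsewhere. We have
$$X\le C\sqrt S\,U,\qquad Y\le C\min\{S^{3/4}U,\ \sqrt S\,H^{1/4}U^{3/4}\},$$
where the last term follows from Hölder's inequality. The three terms in the definition of $n$ ensure, respectively, that $X\le\epsilon^2/100$, $Y\le\epsilon/100$ and $\kappa\le\epsilon/10$. Since $\pi$ was arbitrary, Lemma 5 gives $\Delta\le0.52\,\epsilon$, a contradiction.

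At a triple that is not close, the test rejects with probability at least $1-e^{-\ell}$. If the required entries are not all read, the algorithm rejects anyway. The total error probability is at most $\delta$. ∎

### C.3 Proof of Theorem 4

We use the following result of Chan et al. (2014). For $\epsilon\le c$, distinguishing $p=q$ from $\mathrm{TV}(p,q)\ge\epsilon$ with probability $2/3$, for unknown distributions on $r\ge2$ points, requires $\Omega(\max\{\sqrt r/\epsilon^2,r^{2/3}/\epsilon^{4/3}\})$ samples.

Take Version II of Appendix B with $d=S$, and allow an arbitrary outcome distribution at each of its $M=\Omega(HSA)$ sites. Suppose that a closeness tester uses $N$ episodes, and let $n_0=\lfloor10N/M\rfloor$. Let $\mathcal T$ be the set of randomized tests that take $n_0$ samples from each of $p$ and $q$ and accept every $\epsilon$-far pair with probability at most $0.1$. This set is compact and convex.

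Given a finitely supported prior on outcome distributions, define a test as follows. Choose a site uniformly, and place $p$ there in one MDP and $q$ in the other. At each other site, place an independent draw from the prior in both MDPs. Simulate the MDP tester and return its answer, but reject if it makes more than $n_0$ visits to the chosen site. This test belongs to $\mathcal T$, because the chosen site can be reached with probability one.

If $p=q$ is drawn from the same prior, the chosen site is independent of the pair of MDPs. Its expected number of visits is then at most $N/M$. By Markov's inequality, the test accepts with probability at least $0.8$ on average over the prior.

By the minimax theorem, for every finite set of distributions $p$, some test in $\mathcal T$ accepts each pair $(p,p)$ with probability at least $0.8$. By compactness, one test does so for all $p$. The cited bound with $r=2m$ now applies to $n_0$, and $N\ge Mn_0/10$. ∎

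## D Auxiliary Lemmas

The first lemma extends the subadditivity of squared Hellinger distance (Jayram, 2009; Daskalakis & Pan, 2017) to allow truncation and an $\ell_1$ part.

**Lemma 5 (Truncated simulation lemma).** *For each $z$, split $\mathcal S$ into two sets $\mathcal H_z$ and $\mathcal L_z$, and let*
$$x(z)=\sum_{s'\in\mathcal H_z}\big(\sqrt{P_z(s')}-\sqrt{P^\star_z(s')}\big)^2,\qquad y(z)=\sum_{s'\in\mathcal L_z}|P_z(s')-P_z^\star(s')|.$$
*Let $I_1\ge\dots\ge I_H$ be indicators, with $I_h$ determined by $z_1,\dots,z_h$. Put $X=\mathbb E^\pi_P\sum_hI_hx(z_h)$ and $Y=\mathbb E_P^\pi\sum_hI_hy(z_h)$. Then*
$$\mathrm{TV}(\mathbb P^\pi_P,\mathbb P^\pi_{P^\star})\le\mathbb P^\pi_P(I_H=0)+2\sqrt X+9X+13Y.$$

*Proof.* All expectations are under $\mathbb P_P^\pi$. Let $\xi_h=\sqrt{P^\star_{z_h}(s_{h+1})/P_{z_h}(s_{h+1})}-1$ and $\Gamma=\prod_h(1+\xi_h)$. The total variation distance equals $\mathbb E(1-\Gamma^2)_+$, which is at most $\mathbb P(I_H=0)+2\mathbb E[I_H(1-\Gamma)_+]$. We claim that
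$$I_H(1-\Gamma)_+\le\Big|\sum_hI_h\xi_h\Big|+4\sum_hI_h\xi_h^2.$$
Only the case $I_H=1$ needs checking. If some $\xi_h<-1/2$, the right side exceeds one. Otherwise, use $1-\Gamma\le-\log\Gamma$ and $\log(1+\xi)\ge\xi-\xi^2$.

Write $\xi_h=\xi_h'+\xi_h''$, where $\xi_h'=\xi_h\mathbf 1\{s_{h+1}\in\mathcal H_{z_h}\}$. Let $\mathbb E_h$ denote expectation given $z_1,\dots,z_h$. Then
$$\mathbb E_h\xi_h=-\tfrac12D(z_h),\quad\mathbb E_h\xi_h^2\le D(z_h)\le x(z_h)+y(z_h),\quad\mathbb E_h(\xi_h')^2\le x(z_h),\quad\mathbb E_h|\xi_h''|\le y(z_h).$$
Center the two parts, and bound the first martingale in $L_2$ and the second in $L_1$. This gives $\mathbb E|\sum_hI_h\xi_h|\le\sqrt X+2Y+(X+Y)/2$. Combining the bounds proves the lemma. ∎

**Lemma 6 (Weighted identity test).** *Let $p$ be a known distribution on a finite set, let $b\ge0$ satisfy $\|b\|_2=1$, and let $g_0\le1$ and $\delta'\le1/2$. There is a test that uses $O(\log(1/\delta')/g_0)$ samples from $q$. With probability at least $1-\delta'$, it accepts if $q=p$ and rejects if $\sum_xb_x(\sqrt{p_x}-\sqrt{q_x})^2\ge g_0$.*

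*Proof.* Draw a Poisson number of samples with mean $n=3\cdot10^5/g_0$. The counts $N_x$ are independent Poisson variables with means $\alpha_x=nq_x$. Let $\beta_x=np_x$ and
$$Z=\sum_{x:b_x>0}b_x\frac{(N_x-\beta_x)^2-N_x}{\beta_x+b_x}.$$
Fix $x$ and drop the subscript. The numerator has mean $(\alpha-\beta)^2$ and variance $2\alpha^2+4\alpha(\alpha-\beta)^2$. The summand therefore has mean $\eta=b(\alpha-\beta)^2/(\beta+b)$. Moreover, $\alpha\le\beta+|\alpha-\beta|$ gives $b\alpha/(\beta+b)\le b+\sqrt\eta$. The variance of the summand is thus at most
$$2(b+\sqrt\eta)^2+4(b+\sqrt\eta)\eta\le4b^2+8\eta+4\eta^{3/2}.$$
With $E=\mathbb EZ$, we obtain $\mathrm{Var}\,Z\le4+8E+4E^{3/2}$.

Let $y=(\sqrt\alpha-\sqrt\beta)^2$, so that $(\alpha-\beta)^2\ge y\max\{\beta,y\}$. If $\beta\ge b$, then $\eta\ge by/2$. If $\beta<b$, then $\eta\ge y^2/2\ge by-b^2/2$. In both cases $\eta\ge(by-b^2)/2$. Under the alternative, therefore, $E\ge(ng_0-1)/2\ge10^5$, while $E=0$ when $q=p$.

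Reject if $Z>5\cdot10^4$, and accept without sampling if the Poisson draw exceeds $2n$. By Chebyshev's inequality, the error probability is at most $0.1$ in both cases. A majority vote over $O(\log(1/\delta'))$ runs completes the proof. ∎

For the last lemma, fix a large absolute constant $C_1$. Call distributions $p,q$ on $\mathcal S$ *$r$-close* if $\mathcal S$ can be split into sets $\mathcal H$ and $\mathcal L$ with
$$\sum_{x\in\mathcal H}(\sqrt{p_x}-\sqrt{q_x})^2\le\frac{C_1\sqrt S}r,\qquad\sum_{x\in\mathcal L}|p_x-q_x|\le C_1\min\Big\{\frac{S^{3/4}}r,\frac{\sqrt S}{r^{3/4}}\Big\}.$$

**Lemma 7 (Two-sample test).** *Let $\ell\ge1$ and $N\ge C_1\ell$. There is a test that uses $N$ samples from each of $p$ and $q$. With probability at least $1-e^{-\ell}$, it accepts if $p=q$ and rejects if $p,q$ are not $(N/\ell)$-close.*

*Proof.* Draw a Poisson number of samples with mean $m\ge1$ from each distribution, and let $N_x,N_x'$ be the counts. Following Chan et al. (2014), let
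$$Z=\sum_xZ_x,\qquad Z_x=\frac{(N_x-N_x')^2-N_x-N_x'}{N_x+N_x'},$$
with $0/0=0$.

Fix $x$ with $p_x+q_x>0$. Put $\lambda=m(p_x+q_x)$ and $u=(p_x-q_x)/(p_x+q_x)$. Given $j=N_x+N_x'$, the difference $N_x-N_x'$ is a sum of $j$ independent signs with mean $u$. Hence $\mathbb E[Z_x\mid j]=(j-1)_+u^2$, and for $j\ge1$,
$$\mathrm{Var}(Z_x\mid j)=\frac{2(j-1)(1-u^4)+4(j-1)(j-2)(u^2-u^4)}j\le2+4(j-1)u^2.$$
Since $j$ is Poisson with mean $\lambda$,
$$\mathbb EZ_x=u^2(\lambda-1+e^{-\lambda})\ge\tfrac13u^2\min\{\lambda,\lambda^2\}.\tag{11}$$
Also, $\mathrm{Var}(\mathbb E[Z_x\mid j])\le u^4\lambda\le\min\{1,\lambda\}+3\mathbb EZ_x$. Thus $\mathrm{Var}\,Z_x\le3\min\{1,\lambda\}+7\mathbb EZ_x$. With $\omega=\sqrt{\min\{S,m\}}$, this gives $\mathrm{Var}\,Z\le6\omega^2+7\mathbb EZ$.

Reject if $Z>200\omega$, and accept if either Poisson draw exceeds $100m$. By the inequalities of Chebyshev and Markov, the test accepts with probability at least $0.9$ when $p=q$. It rejects with probability at least $0.9$ when $\mathbb EZ\ge400\omega$.

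If $\mathbb EZ<400\omega$, let $\mathcal H=\{x:m(p_x+q_x)\ge1\}$ and let $\mathcal L$ be its complement. Then (11) and Cauchy–Schwarz give
$$\sum_{x\in\mathcal H}(\sqrt{p_x}-\sqrt{q_x})^2\le\frac{1200\,\omega}m,\qquad\sum_{x\in\mathcal L}|p_x-q_x|\le\frac{\sqrt{1200\,S\omega}}m.$$
Take a majority vote over $O(\ell)$ runs with $m=\Theta(N/\ell)$. For large enough $C_1$, every pair that is not $(N/\ell)$-close has $\mathbb EZ\ge400\omega$, and the lemma follows. ∎
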